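# How Well Can Deep Sets with Shallow Decoders Align with Relational Reasoning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithmic alignment predicts that a network learns a task well when the task splits into simple steps, one per module. Proving misalignment is harder, because every split must be excluded. We do this for Deep Sets with an arbitrary encoder and a two-layer decoder of norm $B$, under squared loss, for $N$ random objects on the sphere in $\mathbb R^d$. On rotation-invariant tasks, the best encoder essentially captures only a low-degree polynomial: reaching degree $k$ costs $B\approx d^{k/4}$. For the furthest pair task with $\ln N=d^{o(1)}$, we obtain the exact limiting trade-off between norm and error. Nothing beats the constant predictor until $B^2=d^{(1+o(1))\ln N}$, after which the error follows an explicit curve. Error below $1/(10d)$ requires norm exponential in $d$, whereas a one-iteration graph neural network with a simple pair module needs only a decoder of polynomial norm. The lower bounds extend to decoders trained in the kernel regime, at any fixed depth, with ridge regularization or early stopping.

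## 1 Introduction

Networks of equal expressive power can behave very differently on reasoning tasks. A clean example is the *furthest pair* task of Xu et al. (2020), which asks for the colors of the two most distant objects in a set. In their experiments, Graph Neural Networks (GNNs) exceed 90% accuracy, while Deep Sets (Zaheer et al., 2017) reach 21%.

Xu et al. explain such gaps by *algorithmic alignment*. One assigns a function to each module so that the network computes the task, and then bounds the sample complexity of each function by a norm. One good assignment proves that a network aligns well. The opposite conclusion concerns all assignments, and the argument given for Deep Sets is informal: a distance is not of the form $f(x)+f(y)$ (their Claim 4.1), so some module should have to learn a loop. But the encoder could hash the objects, sketch them, or list millions of features chosen for the task. *How far can the best possible encoder improve the alignment of Deep Sets?*

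We answer this question for rotation-invariant tasks on uniformly random objects. The encoder is free: it can be any measurable map into any dimension. We charge only for the decoder, through a norm that is dominated by the usual norms of two-layer networks, including (up to a factor of two) the one used by Xu et al. We show that a decoder of norm much smaller than $(d/6k)^{k/4}$ misses everything in the task of degree $k\le d/6$ or higher, however many objects there are. A construction attains the leading factor $d^{k/4}$.

Optimal alignment thus reduces to the degree spectrum of the task, which we compute for furthest pair. When $\ln N=d^{o(1)}$ and $B^2=d^{a\ln N}$, the optimal mean squared error converges to an explicit function of $a$. It equals $1$ for $a\le1$, drops immediately afterwards, and decays only like $a^{-1/2}$. We also obtain an exponential gap between the decoder norms of Deep Sets and GNNs. For comparison, the gap quantified by Xu et al. (Corollary 3.7, between MLPs and GNNs) is a quadratic ratio of two upper bounds.

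Other limitations of Deep Sets are known. Wagstaff et al. (2022) and Syed et al. (2026) give polynomial lower bounds on the latent dimension needed for universality. Exponential bounds have relied on restricting the encoder. Zweig & Bruna (2022) allow any depth, but need analytic modules and complex inputs. Zhang et al. (2022) give both modules one hidden layer and bound the width needed to approximate self-attention uniformly. These width bounds are incomparable with our norm bounds, which leave the encoder unrestricted and have a sharp exponent. Bhattacharyya (2026) proves nearly linear size lower bounds for stacked Deep Sets of any depth. That work also shows that such stacks simulate any permutation-invariant network on Boolean inputs with nearly linear overhead, so superpolynomial bounds need some architectural restriction.

Our proofs are closest to depth separations (Eldan & Shamir, 2016; Daniely, 2017). For two objects, our lower bound is essentially a spectral form of Daniely's argument. The new step is to control the *total* degree over many objects with no loss in $N$. The conclusion resembles the polynomial barrier for fixed kernels (Ghorbani et al., 2021), although here the features may depend on the task.

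In summary, we characterize the optimal alignment of Deep Sets with shallow decoders by polynomial degree, and evaluate it on furthest pair. The results concern squared loss. They do not cover decoders that learn features in several hidden layers.

## 2 Preliminaries

A universe is $S=(X_1,\dots,X_N)$. Each object $X_s=(u_s,c_s)$ has a location $u_s$, uniform on the unit sphere of $\mathbb R^d$ with $d\ge3$, and a color $c_s$, uniform in $\{\pm1\}$. All of these are independent. For functions of $S$, $\|\cdot\|$ is the $L^2$ norm. We write $n=\binom N2$, and $C$ denotes an absolute constant that may change between occurrences.

**Deep Sets.** A Deep Set has a measurable encoder $\phi$ with values in some $\mathbb R^q$, and a real-valued decoder $\rho$:
$$h(S)=\rho(z(S)),\qquad z(S)=\sum_s\phi(X_s).$$

**Graph Neural Networks.** A one-iteration GNN, or Relation Network (Santoro et al., 2017), instead pools a pair module: $z(S)=\sum_{s,t}\phi(X_s,X_t)$.

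**Relational tasks.** A task $g\in L^2$ is *relational* if it is unchanged by permuting the objects and by applying one orthogonal matrix to all locations. Every set function of the colors and the pairwise Euclidean distances is relational.

**Degree.** Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$. Expanding in each location gives an orthogonal decomposition $g=\sum_{\mathbf j}g_{\mathbf j}$, where $g_{\mathbf j}\in\mathcal H_{j_1}\otimes\dots\otimes\mathcal H_{j_N}$ for each fixed coloring. The degree of $g_{\mathbf j}$ is $|\mathbf j|=\sum_sj_s$. We write $g^{=k}$, $g^{\le k}$ and $g^{\ge k}$ for the corresponding partial sums. In particular, $g^{\le k}$ is the best approximation to $g$ by a polynomial of degree at most $k$ in the locations.

## 3 Theoretical Framework: Optimal Alignment

The alignment value of Xu et al. is governed by the hardest module. A lower bound for the decoder that holds for every encoder therefore applies to every way of aligning Deep Sets with a task.

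### 3.1 Formalization of Decoder Cost

We use a Fourier norm in the spirit of Barron (1993).

**Definition 3.1 (Decoder cost).** A Deep Set has *cost at most $B$* if there is a complex measure $\nu$ of total variation at most $B$ such that $\rho(z)=\int e^{iw^\top z}\,d\nu(w)$ on the range of $z(S)$. The *optimal error* of a task is
$$\mathrm{err}(g,B)=\inf\{\|h-g\|^2: h\text{ is a Deep Set of cost at most }B\}.$$
The infimum ranges over all encoders and all latent dimensions.

The next proposition relates this cost to standard models of MLP modules.

**Proposition 3.2 (Simple decoders have small cost).**

**a) Two-layer networks.** Suppose $z(S)\in[-1,1]^q$ and $\rho(z)=\int\mathrm{ReLU}(w^\top z+b)\,d\mu(w,b)$. Then the cost is at most the *path norm* $\int(\|w\|_1+|b|)\,d|\mu|$.

**b) The measure of Xu et al.** Suppose $\|z(S)\|_2\le1$ and $\rho(z)=\sum_j\alpha_j(\beta_j^\top z)^{p_j}$ with $p_j\ge1$. Then the cost is at most $2\sum_jp_j|\alpha_j|\|\beta_j\|_2^{p_j}$.

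**c) Kernel regime.** Let $\kappa(t)=\sum_pa_pt^p$ satisfy $a_p\ge0$, $\kappa(1)=1$, and $1-\kappa(t)\le L\sqrt{1-t}$ on $[0,1]$. Suppose $1\le\|z(S)\|_2\le R$ and
$$\rho(z)=\sum_i\alpha_i\,\kappa\big(\beta_i^\top z/\|z\|_2\big),\qquad\|\beta_i\|_2=1,\qquad \|\alpha\|_1\le Q,\quad Q\ge1.$$
Then for $0<\epsilon<1/2$, the network is uniformly within $\epsilon$ of a Deep Set of cost $O_L(Q\ln^2(QR/\epsilon))$.

The sum in (b) is the quantity through which Xu et al. evaluate alignment (their Theorem 3.5, after Arora et al., 2019). Part (c) covers the normalized neural tangent kernel of a ReLU network of any fixed depth (Bietti & Bach, 2021).

### 3.2 Polynomial Degree Determines Optimal Alignment

**Theorem 3.3 (No encoder reaches high degree).** For every $N$, every relational task $g$, and every integer $1\le k\le d/6$,
$$\sqrt{\mathrm{err}(g,B)}\ \ge\ \|g^{\ge k}\|-B\,(6k/d)^{k/4}.$$

The idea is that sum pooling turns each Fourier mode of the decoder into a product $\prod_sf(X_s)$. A product can have very high degree, but its high-degree part is nearly orthogonal to every rotation-invariant function. We prove this in Appendix B.

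The factor $d^{k/4}$ cannot be improved.

**Theorem 3.4 (A matching alignment).** Let $g$ be relational with $|g|\le1$. For $1\le k\le d$ and $0<\epsilon<1/2$, there is a Deep Set $h$ with $\|h-g^{\le k}\|\le\epsilon$ whose decoder is a two-layer ReLU network, as in Proposition 3.2(a), of path norm at most
$$N^3\,d^{k/4}\,\big(Ck^3\ln(Nd/\epsilon)\big)^k.$$

The encoder, built in Appendix C, consists of clipped polynomials. If $k=d^{o(1)}$, $\ln N=O(k)$ and $\epsilon$ is fixed, both theorems put the price of degree $k$ at $d^{(1/4+o(1))k}$.

## 4 Predicting How Well Deep Sets Find the Furthest Pair

We now apply the framework to relational argmax. The furthest pair is almost surely unique, and we ask whether its two colors agree:
$$y(S)=c_sc_t,\qquad\{s,t\}=\arg\max_{\{s,t\}}\|u_s-u_t\|_2.$$
The constant predictor $0$ has error $1$.

### 4.1 A Sharp Threshold

Let $m$ be geometric, with $\mathbb P(m=i)=2^{-i-1}$ for $i\ge0$. Given $m$, let $Y_1,\dots,Y_m$ be standard Cauchy variables, and let $H$ be a sum of $m+1$ variables with density $\frac12\operatorname{sech}(\pi x/2)$, all independent. Define
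$$\Lambda=m+1+\sum_{i=1}^mY_i^2+\Big(H-\sum_{i=1}^mY_i\Big)^2.$$

**Theorem 4.1 (Optimal error on furthest pair).** Let $N,d\to\infty$ with $\ln N=d^{o(1)}$. For every fixed $a>0$,
$$\mathrm{err}\big(y,\ d^{(a/2)\ln N}\big)\longrightarrow\mathbb P(\Lambda>a).$$
The same limit holds with path norm in place of cost. Moreover,
$$\mathbb P(\Lambda>a)=\begin{cases}1,&a\le1,\\[2pt]1-\frac1\pi\arctan\sinh\big(\frac\pi2\sqrt{a-1}\big),&1\le a\le2,\\[2pt](1+o(1))\,\dfrac{2\sqrt2}{\pi\sqrt a},&a\to\infty.\end{cases}$$

The proof (Appendix D) shows that $\Lambda$ is the limiting degree distribution of $y$, in units of $2\ln N$. Informally, recognizing one unusually distant pair takes degree at least $2\ln N$, and $m$ counts the competing pairs with which it is compared. When $N=d$, any constant improvement over the trivial predictor already needs a superpolynomial norm.

**Corollary 4.2 (Consequences for learning).** In the regime of Theorem 4.1, fix $0<\eta<1/2$ and put $B_\eta=d^{(1/2-\eta)\ln N}$. For any encoder, the following decoders have error at least $1-o(1)$ on $y$:

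1. decoders as in Proposition 3.2(b) with $\sum_jp_j|\alpha_j|\|\beta_j\|_2^{p_j}\le B_\eta$;
2. kernel ridge regression on $M$ samples, with ridge $\lambda$ added to the Gram matrix, if $M/\lambda\le B_\eta$;
3. kernel gradient descent from zero, with step size at most $1$ and at most $B_\eta$ steps, on any number of samples.

In items 2 and 3 the kernel is as in Proposition 3.2(c), with $L$ fixed and $\ln R\le(Nd)^{O(1)}$.

### 4.2 An Exponential Gap to GNNs

At higher accuracy the cost becomes exponential, already for three objects.

**Theorem 4.3 (Deep Sets versus GNNs).** Let $N\ge3$.

**a)** For all $d$ above an absolute constant, $\mathrm{err}(y,2^{d/50})\ge1/(10d)$.

**b)** For $0<\epsilon<1$, a one-iteration GNN attains error at most $\epsilon$ with a two-layer decoder of path norm $(N/\epsilon)^{O(1)}$. Its pair module applies $(N/\epsilon)^{O(1)}$ interval indicators to the single quadratic $u_s^\top u_t+2c_sc_t$.

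Both networks are charged only for their decoders. Thus one elementary pairwise feature achieves what no collection of single-object features can.

### 4.3 Manhattan Distance

The experiments of Xu et al. use the $\ell_1$ distance on a grid. The lower bound on the threshold persists on the binary grid.

**Proposition 4.4.** Let the locations be uniform in $\{\pm1\}^d$. Define $y$ using the $\ell_1$ distance, with $y=0$ in case of a tie. Fix $0<\eta<1$, and let $N\to\infty$ with $\ln N\le d/2$. For $j=\lfloor(1-\eta)\ln N\rfloor$,
$$\mathrm{err}\Big(y,\ N^{-2}\tbinom dj^{1/2}\Big)\ge\|y\|^2-o(1).$$

## 5 Conclusion

With a shallow decoder, the best alignment of Deep Sets with a relational task on random inputs is determined by the task's degree spectrum. This turns an informal argument about loops into a sharp threshold for furthest pair. Two questions remain. Does the threshold persist under classification error, where the symmetrization behind our lower bound fails? And is there a similar characterization for one-iteration GNNs on dynamic programming tasks?

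## A Proof of Proposition 3.2

Call the total variation of a representing measure the *Fourier norm*. It is subadditive and submultiplicative, and it does not increase under affine substitutions.

**(a) and (b).** The triangle $(1-|t|)_+$ is a characteristic function, so it has Fourier norm $1$. On $[-1,1]$ we have $\mathrm{ReLU}(t)=(1-|t-1|)_+$. Rescaling each neuron by $\|w\|_1+|b|$ gives (a). Also, $t^p=\mathrm{ReLU}(t)^p+(-1)^p\mathrm{ReLU}(-t)^p$ has Fourier norm at most $2$ on $[-1,1]$, which gives (b).

**(c).** Fix a unit vector $\beta$, put $\ell=\beta^\top z$, and let $0<\eta<1/2$. For $p\ge1$, let $G_p$ be a Gamma variable of shape $p/2$. Then
$$I_p(z):=\frac1{\Gamma(p/2)}\int_{\eta^2/R^2}^{p/\eta}(\sqrt s\,\ell)^pe^{-s\|z\|_2^2}\frac{ds}s=\Big(\frac\ell{\|z\|_2}\Big)^p\,\mathbb P\Big(\frac{\eta^2\|z\|_2^2}{R^2}\le G_p\le\frac{p\|z\|_2^2}\eta\Big).$$
The probability is at least $1-\mathbb P(G_1<\eta^2)-\mathbb P(G_p>p/\eta)\ge1-2\eta$.

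The integrand is $f(\sqrt s\,\ell)\,e^{-s\|z-\ell\beta\|_2^2}$ with $f(x)=x^pe^{-x^2}$. The Gaussian factor has Fourier norm $1$. By Cauchy–Schwarz and Plancherel, $f$ has Fourier norm at most $C(\|f\|_2+\|f'\|_2)$. Direct integration gives
$$\|f\|_2^2=2^{-p-1/2}\,\Gamma(p+\tfrac12),\qquad\|f'\|_2^2=\big(2+\tfrac1{2p-1}\big)\|f\|_2^2.$$
By Stirling's formula, $I_p$ therefore has Fourier norm at most $C\sqrt p\,\ln(pR/\eta)$.

Evaluating $\kappa$ at $1-1/P$ shows that $\sum_{p>P}a_p\le2L/\sqrt P$ for all $P\ge1$. Take $P=\lceil\eta^{-2}\rceil$. Then $a_0+\sum_{p=1}^Pa_pI_p$ is within $(2+2L)\eta$ of $\kappa(\ell/\|z\|_2)$. Dyadic summation gives $\sum_{p\le P}a_p\sqrt p=O_L(\ln P)$, so this approximation has Fourier norm $O_L(\ln^2(R/\eta))$. Set $\eta=\epsilon/((2+2L)Q)$ and sum over $i$. ∎

## B Proof of Theorem 3.3

Let $R$ be Haar distributed on $O(d)$, acting on functions by rotating all locations. The spaces $\mathcal H_j$ are irreducible and pairwise inequivalent. We first bound the moments of their matrix coefficients. The comparison with Gaussian matrices through the polar decomposition is classical (Marcus & Pisier, 1981), and Ellis et al. (2024) use a related coupling to transfer hypercontractivity.

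**Lemma B.1.** Let $j\ge1$, let $f\in\mathcal H_j$ be a complex unit vector, and put $\mu(R)=\langle f,Rf\rangle$. Then $\|\mu\|_p\le(3pj/d)^{j/2}$ for all $p\ge1$.

*Proof.* Identify $\mathcal H_j$ with the symmetric traceless tensors of order $j$. Then $\mu(R)=\langle A,R^{\otimes j}A\rangle$ for a tensor $A$ of Frobenius norm $1$. Let $G$ have independent $\mathcal N(0,1/d)$ entries, and write $G=RP$, where $P=(G^\top G)^{1/2}$ is independent of $R$.

The operator $\mathbb E P^{\otimes j}$ commutes with $O(d)$ and preserves the symmetric tensors, which decompose as $\mathcal H_j\oplus\mathcal H_{j-2}\oplus\cdots$. By Schur's lemma it acts on $\mathcal H_j$ as a scalar $\lambda_j$. For $v=(e_1+ie_2)/\sqrt2$, the tensor $v^{\otimes j}$ is traceless. Hence, by Jensen's inequality,
$$\lambda_j=\mathbb E(v^*Pv)^j\ge(\mathbb E\,v^*Pv)^j=(\mathbb E\sigma)^j,$$
where $\sigma$ is a uniformly chosen singular value of $G$. We have $\mathbb E\sigma^2=1$ and $\mathbb E\sigma^4=2+1/d\le3$. Hölder's inequality $\mathbb E\sigma^2\le(\mathbb E\sigma)^{2/3}(\mathbb E\sigma^4)^{1/3}$ gives $\lambda_j\ge3^{-j/2}$.

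Put $Q(G)=\langle A,G^{\otimes j}A\rangle$. Then $\mathbb E[Q\mid R]=\lambda_j\mu(R)$, so $\|\mu\|_p\le3^{j/2}\|Q\|_p$. In Wick's formula for $\mathbb E\,Q\overline Q$, a pairing inside one factor takes a trace of $A$ and vanishes. Each of the other $j!$ pairings contributes $d^{-j}$. Thus $\|Q\|_2\le(j/d)^{j/2}$.

Gaussian hypercontractivity states that $\|Q\|_p\le(p-1)^{j/2}\|Q\|_2$ for polynomials of degree $j$ and $p\ge2$ (O'Donnell, 2014). It extends to complex coefficients by the triangle inequality in $L^{p/2}$. So $\|Q\|_p\le p^{j/2}\|Q\|_2$ for all $p\ge1$, and the lemma follows. ∎

Let $\Pi F=\mathbb E_R\,RF$ be the orthogonal projection onto rotation-invariant functions.

**Lemma B.2.** If $F(S)=\prod_sf(X_s)$ with $\|f\|=1$, and $1\le k\le d/6$, then $\|\Pi F^{\ge k}\|^2\le(6k/d)^{k/2}$.

*Proof.* Write $f=\sum_jf_j$ by degree. Put $w_j=\|f_j\|^2$ and, when $w_j>0$, $\mu_j(R)=\langle f_j,Rf_j\rangle/w_j$. Each $\mu_j$ is a convex combination, over the two colors, of matrix coefficients of unit vectors. So $|\mu_j|\le1$, and $\mu_j$ obeys the bound of Lemma B.1. Rotations preserve each multi-degree, so
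$$\|\Pi F^{\ge k}\|^2=\mathbb E_R\langle F^{\ge k},RF^{\ge k}\rangle=\sum_{|\mathbf j|\ge k}\Big(\prod_sw_{j_s}\Big)\,\mathbb E_R\prod_s\mu_{j_s}(R).$$
The weights $\prod_sw_{j_s}$ sum to at most $1$. It therefore suffices to bound each expectation in absolute value.

Suppose first that some $j_s\ge k$. Schur orthogonality gives $\|\mu_{j_s}\|_2\le(\dim\mathcal H_{j_s})^{-1/2}$. This is small enough, since $\dim\mathcal H_{j_s}\ge\binom{d+k-2}k\ge((d-1)/k)^k$.

Otherwise, there is a set $T$ of objects of positive degree such that $K=\sum_{s\in T}j_s$ lies in $[k,2k)$. Bound the other factors by $1$, and apply Hölder's inequality with exponents $K/j_s$:
$$\mathbb E_R\prod_{s\in T}|\mu_{j_s}|\le\prod_{s\in T}(3K/d)^{j_s/2}=(3K/d)^{K/2}\le(6k/d)^{k/2}.\qquad∎$$

A Deep Set of cost at most $B$ has the form $h=\int\prod_se^{iw^\top\phi(X_s)}\,d\nu(w)$. Lemma B.2 gives $\|\Pi h^{\ge k}\|\le B(6k/d)^{k/4}$. Since $\Pi g^{\ge k}=g^{\ge k}$,
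$$\|h-g\|\ge\|\Pi(h-g)^{\ge k}\|\ge\|g^{\ge k}\|-B(6k/d)^{k/4}.\qquad∎$$

## C Proof of Theorem 3.4

For each $v\in\{0,\dots,N\}$, we build a network that approximates $g^{\le k}$ when exactly $v$ objects have color $+1$, and vanishes otherwise. The final network is their sum. Fix such a coloring, and put $N_{+}=v$, $N_{-}=N-v$ and $x_s=\sqrt d\,u_s$. All probabilities below are conditional on this coloring.

**Expansion in monomials.** A *type* is a sequence $((\gamma_1,j_1),\dots,(\gamma_r,j_r))$ of colors and positive degrees, with $r\ge0$ and $\sum_ij_i\le k$. There are $3^k$ types, and we keep those that the coloring can realize. Take distinct objects $s_i$ of colors $\gamma_i$. The component of $g$ with degree $j_i$ at $s_i$, and degree $0$ elsewhere, equals $\langle A,\bigotimes_ix_{s_i}^{\otimes j_i}\rangle$ for a unique tensor $A$ that is symmetric and traceless in each block. By permutation invariance, $A$ depends only on $v$ and the type.

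For one block,
$$\mathbb E\langle A,x^{\otimes j}\rangle^2=\|A\|_F^2\prod_{i=1}^j\frac{id}{d+2i-2}\ge\|A\|_F^2,$$
and this inequality tensorizes. If the type contains $r_\pm$ objects of color $\pm1$, then $g$ has at least $\binom{N_+}{r_+}\binom{N_-}{r_-}$ orthogonal components of the same norm. As $|g|\le1$, we get $\|A\|_F^2\le\prod_i(k/N_{\gamma_i})$.

The tensor $A$ is invariant under $O(d)$, and in particular under coordinate sign changes. So in a nonzero entry, each index value occurs an even number of times. There are at most $(kd)^{k/2}$ such entries, and their absolute values sum to at most $(kd)^{k/4}\|A\|_F$.

Each component has mean zero in every $x_{s_i}$, so we may center its monomials. This gives
$$g^{\le k}=\sum_\omega\frac{a_\omega}{r!}\sum_{s_1,\dots,s_r\text{ distinct}}\ \prod_{i=1}^rf_i(X_{s_i}),\qquad\sum_\omega|a_\omega|\le3^kk^{k/2}(kd)^{k/4},\tag{C.1}$$
with at most $3^k(kd)^{k/2}$ terms $\omega$. Here $r$ and the $f_i$ depend on $\omega$, and
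$$f_i(X)=N_{\gamma_i}^{-1/2}\,\mathbf 1[c=\gamma_i]\,\big(M_i(x)-\mathbb EM_i\big)$$
for a monomial $M_i$ of degree $j_i$.

**Reduction to pooled sums.** For nonempty $b\subseteq[r]$, let $f_b=\prod_{i\in b}f_i$, $Z_b=\sum_sf_b(X_s)$ and $J_b=\sum_{i\in b}j_i$. By Möbius inversion over the partitions $\pi$ of $[r]$, the inner sum in (C.1) equals $\sum_\pi m_\pi\prod_{b\in\pi}Z_b$, where $\sum_\pi|m_\pi|=r!$.

Let $p\ge2$. A coordinate of $x$ has $L^p$ norm at most that of a standard Gaussian, hence at most $\sqrt p$. By Hölder's inequality,
$$\Big\|\prod_{i\in b}(M_i-\mathbb EM_i)\Big\|_p\le(2\sqrt{pk})^{J_b}.$$
If $b$ mixes colors, then $f_b=0$. If $b$ has a single color $\gamma$ and $|b|\ge2$, we bound $Z_b$ by the triangle inequality, using $N_\gamma^{1-|b|/2}\le1$. If $|b|=1$, we use the inequality $\|\sum_sV_s\|_p\le2\sqrt p\,(\sum_s\|V_s\|_p^2)^{1/2}$ for independent centered variables, which follows from symmetrization and Khintchine's inequality. In every case, $Z_b$ and each $f_b(X_s)$ have $L^p$ norm at most $(4pk)^{J_b}$.

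Put $R_b=(4epk)^{J_b}$. Call $S$ *good* if $|Z_b|\le R_b$ and $|f_b(X_s)|\le R_b$ for all $\omega$, $b$ and $s$. Markov's inequality and a union bound give
$$\mathbb P(S\text{ is not good})\le(N+1)(6\sqrt{kd})^ke^{-p}.$$

**The network.** The encoder has one coordinate $\mathbf 1[c=1]/N$, with pooled value $z_0$. For each $(\omega,b)$ it has a coordinate $\mathrm{clip}_{[-1,1]}(f_b/R_b)/N$, with pooled value $z_b$. All pooled values lie in $[-1,1]$. On good inputs, $t_b:=Nz_b=Z_b/R_b\in[-1,1]$.

We expand each product over a partition with $l\le k$ blocks by polarization, using independent random signs $\sigma_i$:
$$t_1\cdots t_l=\frac{l^l}{l!}\,\mathbb E_\sigma\big[\sigma_1\cdots\sigma_l\,t_\sigma^l\big],\qquad t_\sigma=\frac1l\sum_i\sigma_it_i.$$
For $l=0$, set $t_\sigma=0$ and $t_\sigma^0=1$. On good inputs, $g^{\le k}$ is then a linear combination of powers $t_\sigma^l$. The absolute values of its coefficients sum to at most
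$$3^kk^{k/2}(kd)^{k/4}(4epk)^ke^k\le W:=d^{k/4}(90pk^2)^k.$$

Let $\psi_l$ be the continuous function that equals $t^l$ on $[-1,1]$, vanishes for $|t|\ge2$, and is linear in between. The decoder replaces each $t_\sigma^l$ by
$$\psi_l\big(t_\sigma+(N+2)(Nz_0-v)\big).$$
Since $|t_\sigma|\le N$ on all inputs, this vanishes unless exactly $v$ objects have color $+1$. Moreover, $\psi_l(t)=\int\mathrm{ReLU}(t-s)\,\psi_l''(ds)$, and $\psi_l''$ has total variation at most $4l+4$. Each such term therefore has path norm at most $CkN^2$. After summing over $v$, the decoder has path norm at most $CkN^3W$.

**The error.** The network equals $g^{\le k}$ on good inputs. On all inputs $|h|\le W$, and (C.1) gives $|g^{\le k}|\le W(2N\sqrt d)^k$. Hence
$$\|h-g^{\le k}\|^2\le4W^2(2N\sqrt d)^{2k}(N+1)(6\sqrt{kd})^ke^{-p}.$$
This is at most $\epsilon^2$ for $p=Ck\ln(Nd/\epsilon)$ with $C$ large enough. Substituting $p$ into $CkN^3W$ proves the theorem. ∎

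## D Proof of Theorem 4.1

Since $\|y\|=1$, we can define a random degree $D$ by $\mathbb P(D=k)=\|y^{=k}\|^2$.

**Lemma D.1.** $D/(2\ln N)$ converges in distribution to $\Lambda$.

*Proof.* We compute Laplace transforms. Steps 2 and 3 lead to the limit model of Hüsler & Reiss (1989) and its concurrence probability (Dombry et al., 2018). Step 4 inverts the transform.

**Step 1: noise stability.** Fix $\theta>0$, and put $\tau=\theta/(2\ln N)$ and $r=e^{-\tau}$. Obtain $S'$ from $S$ by keeping the colors and drawing each $u_s'$ independently from the Poisson kernel at $ru_s$. This kernel preserves the uniform measure and multiplies $\mathcal H_j$ by $r^j$. Averaging over the colors gives
$$\mathbb E\,e^{-\theta D/(2\ln N)}=\mathbb E\,y(S)y(S')=\mathbb P(S\text{ and }S'\text{ have the same furthest pair}).\tag{D.1}$$

Write $u_s'=t_su_s+\sqrt{1-t_s^2}\,w_s$. Here $w_s$ is a uniform unit vector orthogonal to $u_s$, and $t_s$ is independent of $(u_s,w_s)$. The multipliers for $j=1,2$ give $\mathbb Et_s=r$ and $\operatorname{Var}t_s=(1-r^2)/d=o(\tau^2)$. Thus $(1-t_s)/\tau\to1$ in probability.

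**Step 2: one pair.** Let $\varphi$ be the standard normal density. Define $b>0$ by $n\varphi(b)/b=1$, so that $b^2\sim4\ln N$. Put
$$\xi_{st}=b\big(-\sqrt d\,u_s^\top u_t-b\big),$$
and define $\xi'_{st}$ from $S'$ in the same way. The furthest pair maximizes $\xi_{st}$.

The density of $\sqrt d\,u_1^\top u_2$ is proportional to $(1-x^2/d)_+^{(d-3)/2}$. It is log-concave. Since $b^4=o(d)$, it equals $(1+o(1))\varphi(x)$ uniformly for $|x|\le2b$. Therefore $n$ times the density of $\xi_{12}$ tends to $e^{-x}$ locally uniformly. By log-concavity, also $n\,\mathbb P(\xi_{12}>x)\to e^{-x}$.

Now condition on $\xi_{12}=x$. The variables $Z_1=-\sqrt d\,w_1^\top u_2$ and $Z_2=-\sqrt d\,u_1^\top w_2$ are independent and asymptotically standard normal. Also $\sqrt d\,w_1^\top w_2$ is bounded in probability. Expanding $u_1'^\top u_2'$ gives
$$\xi'_{12}-\xi_{12}=-2\tau b^2+b\sqrt{2\tau}\,(Z_1+Z_2)+o_{\mathbb P}(1)\ \Longrightarrow\ \mathcal N(-4\theta,8\theta).$$
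Let $\gamma$ be the density of $\mathcal N(0,8\theta)$. It follows that $n$ times the law of $(\xi_{12},\xi'_{12})$ converges vaguely to
$$\nu(dx,dx')=e^{-\theta}e^{-(x+x')/2}\,\gamma(x'-x)\,dx\,dx'.$$
Both marginal tails converge, so $n\,\mathbb P(\xi_{12}>x\text{ or }\xi'_{12}>x')\to V(x,x')$, where
$$V(x,x')=e^{-x}+e^{-x'}-J(x,x'),\qquad J(x,x')=\nu\big((x,\infty)\times(x',\infty)\big).$$

**Step 3: all pairs.** We use the Chen–Stein bound (Arratia et al., 1989). Suppose each event $E_\alpha$ is independent of the family of events outside a neighborhood $B_\alpha\ni\alpha$. Then
$$\Big|\mathbb P(\text{no }E_\alpha\text{ occurs})-e^{-\sum_\alpha\mathbb P(E_\alpha)}\Big|\le\sum_\alpha\sum_{\beta\in B_\alpha}\mathbb P(E_\alpha)\mathbb P(E_\beta)+\sum_\alpha\sum_{\beta\in B_\alpha\setminus\{\alpha\}}\mathbb P(E_\alpha\cap E_\beta).$$
Take $E_{st}=\{\xi_{st}>x\text{ or }\xi'_{st}>x'\}$, and let two pairs be neighbors if they intersect. Given $(u_s,u_s')$, the events $E_{st}$ for $t\ne s$ are independent and have probability $O(N^{-2})$. The right side is therefore $O(1/N)$.

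So the probability that no $E_{st}$ occurs tends to $e^{-V(x,x')}$. The same holds if we use only the objects $3,\dots,N$. By monotonicity, the convergence is locally uniform. The same argument with one coordinate shows that $\max\xi_{st}$ and $\max\xi'_{st}$ have Gumbel limits, and hence are tight.

The probability in (D.1) is $n$ times the probability that $\{1,2\}$ wins in both universes. Condition on objects $1,2$ and their copies, with $(\xi_{12},\xi'_{12})=(x,x')$ in a fixed box. The other pairs that meet $\{1,2\}$ exceed these values with total probability $O(1/N)$. The remaining pairs are independent of the conditioning. Integrating over the box, and then enlarging it by tightness, shows that (D.1) tends to $\int e^{-V}d\nu$.

**Step 4: inversion.** For $\mathbf x=(x_0,\dots,x_m)$, let
$$\Psi_m(\mathbf x)=\exp(-e^{-x_0})\,e^{-(x_0+\dots+x_m)/2}\prod_{i=1}^m\mathbf 1[x_i>x_0].$$
Expand $e^J=\sum_mJ^m/m!$, and write each factor $J$ as an integral against $\nu$. All terms are nonnegative. Plancherel's theorem, with the unitary Fourier transform, gives
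$$\begin{aligned}\int e^{-V}d\nu&=\sum_{m\ge0}\frac{e^{-(m+1)\theta}}{m!}\iint\Psi_m(\mathbf x)\Psi_m(\mathbf x')\prod_{i=0}^m\gamma(x_i'-x_i)\,d\mathbf x\,d\mathbf x'\\&=\sum_{m\ge0}\frac1{m!}\int|\widehat\Psi_m(\omega)|^2\,e^{-\theta(m+1+4\|\omega\|_2^2)}\,d\omega.\end{aligned}$$
In the coordinates $x_0$ and $v_i=x_i-x_0$, the function factorizes:
$$\Psi_m=F_m(x_0)\prod_{i=1}^me^{-v_i/2}\,\mathbf 1[v_i>0],\qquad F_m(x)=e^{-(m+1)x/2}\exp(-e^{-x}).$$
A Gamma integral gives
$$\int F_m(x)F_m(x+2t)\,dx=m!\,2^{-m-1}\operatorname{sech}^{m+1}t.$$
So $|\widehat\Psi_m|^2/m!$ has total mass $2^{-m-1}$.

Normalize this mass to $1$. The frequencies dual to $x_0,v_1,\dots,v_m$ are $\sum_{i=0}^m\omega_i,\ \omega_1,\dots,\omega_m$, and they are independent. For $i\ge1$, $\omega_i$ has density proportional to $|\frac12+\mathrm i\omega_i|^{-2}$, so $Y_i=2\omega_i$ is standard Cauchy. The variable $H=2\sum_{i=0}^m\omega_i$ has characteristic function $\operatorname{sech}^{m+1}t$, as in Section 4.1. Finally,
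$$4\|\omega\|_2^2=\sum_{i=1}^mY_i^2+\Big(H-\sum_{i=1}^mY_i\Big)^2.$$
Hence (D.1) tends to $\mathbb E\,e^{-\theta\Lambda}$ for every $\theta>0$, which proves the lemma. ∎

**The limiting error.** The law of $\Lambda$ is continuous. Put $B=d^{(a/2)\ln N}$.

For $a'>a$, take $k=\lceil2a'\ln N\rceil$. Since $k=d^{o(1)}$, we have $B(6k/d)^{k/4}\to0$. Theorem 3.3 and Lemma D.1 give $\liminf\mathrm{err}(y,B)\ge\mathbb P(\Lambda>a')$.

For $0<a'<a$, take $k=\lfloor2a'\ln N\rfloor$ and $\epsilon=1/N$. Theorem 3.4 gives a network of path norm at most $d^{(a'/2+o(1))\ln N}\le B$ whose error tends to $\mathbb P(\Lambda>a')$. Letting $a'\to a$ proves the limit for both cost and path norm.

**The formulas.** We have $\Lambda\ge m+1$. So $\mathbb P(\Lambda>a)=1$ for $a\le1$, and only $m=0$ contributes for $1\le a\le2$:
$$\mathbb P(\Lambda\le a)=\frac12\int_0^{\sqrt{a-1}}\operatorname{sech}\frac{\pi x}2\,dx=\frac1\pi\arctan\sinh\frac{\pi\sqrt{a-1}}2.$$
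For fixed $m$, $H$ has exponential tails and the $Y_i$ are independent with regularly varying tails. Large values of $\Lambda$ therefore come from a single large $Y_i$, and
$$\sqrt a\,\mathbb P(\Lambda>a\mid m)\to m\lim_{a\to\infty}\sqrt a\,\mathbb P(2Y_1^2>a)=\frac{2\sqrt2}\pi\,m.$$
Since $\sqrt\Lambda\le\sqrt{m+1}+|H|+2\sum_i|Y_i|$, a union bound shows that the left side is at most $C(m+1)^2$. Dominated convergence and $\mathbb Em=1$ finish the proof. ∎

## E Proof of Corollary 4.2

Item 1 follows from Proposition 3.2(b) and Theorem 4.1.

For the other items, let $K$ be the Gram matrix and $\mathbf y\in\{\pm1\}^M$ the labels. Ridge regression has $\alpha=(K+\lambda I)^{-1}\mathbf y$, so $\|\alpha\|_1\le M/\lambda$. A gradient step of size $\delta\le1$ is $\alpha\leftarrow\alpha+\frac\delta M(\mathbf y-K\alpha)$. Since $0\preceq K/M\preceq I$, the residual always has Euclidean norm at most $\sqrt M$. Each step therefore adds at most $1$ to $\|\alpha\|_1$.

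In both cases, Proposition 3.2(c) with $\epsilon=1/N$ gives an approximating Deep Set of cost at most $d^{(1/2-\eta+o(1))\ln N}$. Theorem 4.1 applies to it. ∎

## F Proof of Theorem 4.3

**(a).** We first show that $\|y^{\ge k}\|^2\ge1/(80k)$ for $d\ge7$ and $1\le k\le d$. The argument adapts the rotation sensitivity method of Kindler et al. (2018).

Choose independent uniform unit vectors $w_s\perp u_s$. Let $S_\theta$ have locations $u_s\cos\theta+w_s\sin\theta$ and the original colors. By the Funk–Hecke formula,
$$\sigma(\theta):=\mathbb E\,y(S_0)y(S_\theta)=\sum_{\mathbf j}\|y_{\mathbf j}\|^2\prod_sP_{j_s}(\cos\theta),$$
where $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$. For $j\ge1$ and $|t|\le1$, we use the standard bounds
$$|P_j(t)|\le1,\qquad|P_j(0)|\le\frac1{d-1},\qquad1-P_j(t)\le\frac{j(j+d-2)}{d-1}(1-t).$$

By symmetry, $y^{=0}=\frac1n\sum_{s<t}c_sc_t$, which has squared norm $1/n\le1/3$. Hence $\sigma(\pi/2)\le1/2$.

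Take $\theta=\pi/(20k)$, and split $[0,\pi/2]$ into $10k$ steps. Each consecutive pair of universes has the law of $(S_0,S_\theta)$. Since $1-\sigma$ is twice the probability that the label changes, a union bound gives $1-\sigma(\theta)\ge1/(20k)$. On the other hand, for $|\mathbf j|<k$,
$$1-\prod_sP_{j_s}(\cos\theta)\le\sum_s\big(1-P_{j_s}(\cos\theta)\big)\le k\theta^2\le\frac1{40k}.$$
Therefore $\frac1{20k}\le\frac1{40k}+2\|y^{\ge k}\|^2$, as claimed.

Theorem 3.3 with $k=\lfloor d/12\rfloor$ now gives
$$\sqrt{\mathrm{err}(y,2^{d/50})}\ge\sqrt{0.15/d}-2^{1+d/50-d/48}.$$
For large $d$, this is at least $\sqrt{0.1/d}$.

**(b).** Partition $[-1,1)$ into consecutive intervals $I_1<\dots<I_L$ of equal probability under $u_1^\top u_2$. Let $n_l^\pm$ count the unordered pairs with $u_s^\top u_t\in I_l$ and $c_sc_t=\pm1$. Each of these conditions says that $u_s^\top u_t+2c_sc_t$ lies in an interval. So the GNN can pool the values $n_l^\pm/n\in[0,1]$. Use the decoder
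$$\sum_{l=1}^L\sum_\pm\pm\,\mathrm{ReLU}\Big(n_l^\pm-n\sum_{l'<l}(n_{l'}^++n_{l'}^-)\Big),$$
which has path norm at most $6L^2n^2$.

The output is $n_l^+-n_l^-$ for the first occupied interval. It is at most $n$ in absolute value, and it equals $y$ unless two pairs share an interval. The inner products are pairwise independent, so this happens with probability at most $n^2/L$. Taking $L=\lceil4n^4/\epsilon\rceil$ gives error at most $\epsilon$. ∎

## G Proof of Proposition 4.4

Let $e_{st}$ indicate that $\{s,t\}$ is the unique furthest pair. Then $y=\sum_{s<t}c_sc_te_{st}$ and $\|e_{st}\|^2\le1/n$. Let $\tilde e_{st}$ be the part of $e_{st}$ whose Fourier–Walsh degree in $u_s$ lies in $[j,d-j]$, and put $\tilde y=\sum_{s<t}c_sc_t\tilde e_{st}$.

**Deep Sets barely correlate with $\tilde y$.** View $\tilde e_{st}$ as the kernel of an operator $T$ from functions of $u_s$ to functions of the other locations. Then $T^*T$ commutes with signed permutations of the coordinates. The Fourier levels are inequivalent irreducible representations of this group, so $T^*T$ is a scalar on each level. Its trace is at most $1/n$, and each level in $[j,d-j]$ has dimension at least $\binom dj$. Thus $\|T\|_{\mathrm{op}}^2\le1/\big(n\binom dj\big)$.

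Let $F=\prod_sf(X_s)$ with $|f|=1$. Averaging $c_sc_tF$ over the colors leaves a product of functions of single locations, each bounded by $1$. Summing over pairs gives $|\langle F,\tilde y\rangle|\le\sqrt n\binom dj^{-1/2}$. Every Deep Set $h$ of the stated cost therefore satisfies $|\langle h,\tilde y\rangle|\le1/N$.

**The task is close to $\tilde y$.** Let $\alpha_{st}$ be the average of $e_{st}$ over $u_s$. Hypercontractivity on the cube states that $\sum_ie^{-\tau i}\|f^{=i}\|^2\le\|f\|_{1+e^{-\tau}}^2$ for $\tau>0$ (O'Donnell, 2014). Apply it in the variable $u_s$, to $e_{st}$ and to $e_{st}$ times the parity of $u_s$. This gives
$$\mathbb E_{u_s}(e_{st}-\tilde e_{st})^2\le\min\big\{\alpha_{st},\ 2e^{\tau j}\alpha_{st}^{1+\tanh(\tau/2)}\big\}.$$
Put $\alpha_0=N^{\eta-2}$. The color products $c_sc_t$ are orthonormal, so
$$\|y-\tilde y\|^2\le2e^{\tau j}\alpha_0^{\tanh(\tau/2)}+\sum_{s<t}\mathbb P(e_{st}=1,\ \alpha_{st}>\alpha_0).$$
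The first term tends to $0$ for a small fixed $\tau$, because $1-\eta<(2-\eta)/2$.

For the second term, let $\Delta$ be the largest integer such that a random pair has Hamming distance at least $\Delta$ with probability greater than $\alpha_0$. If $\alpha_{st}>\alpha_0$, then the objects other than $s$ have diameter less than $\Delta$. So one of two fixed halves of the universe contains no pair at distance at least $\Delta$. Distances are pairwise independent, and Chebyshev's inequality bounds the probability of this event by $O(1/(N^2\alpha_0))=O(N^{-\eta})$. The events $\{e_{st}=1\}$ are disjoint, so the whole sum is $O(N^{-\eta})$.

Combining the two parts,
$$\|h-y\|^2\ge\|y\|^2-\frac2N-2\|h\|\,\|y-\tilde y\|+\|h\|^2\ge\|y\|^2-\frac2N-\|y-\tilde y\|^2=\|y\|^2-o(1).\qquad∎$$
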